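# Bounded regret against the max-margin loss with Hamming costs: sequences, trees and pathwidth

Claude

*Autonomous unpublished manuscript*

We study online structured classification with $q$ labels per vertex and a weighted Hamming cost. The features decompose over the vertices and edges of a graph, and their squared distances are at most $R^2$ times the cost. For sequence labeling, we give a randomized sub-gradient method whose expected cumulative cost exceeds the max-margin loss of any parameter $\mathbf u$ by at most $61qR^2\|\mathbf u\|^2$. The coefficient $61q$ depends on neither the number of examples nor their lengths. It is optimal up to a constant factor, and the bound is attained in polynomial time up to any prescribed additive error. For fixed $q\ge4$, we prove that the optimal coefficient is bounded on a class of graphs if and only if the class has bounded pathwidth. On a minor-closed class, its worst-case value over graphs with at most $T$ vertices is of order $1$, of order between $\log T/\log\log T$ and $\log T$, or of order $T$.

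**Keywords:** structured classification, support vector machines, surrogate regret, sequence labeling, pathwidth.

## 1. Introduction

In structured classification the output is a collection of interdependent labels, such as the tags of the words in a sentence. Max-margin methods (Taskar *et al.*, 2004; Tsochantaridis *et al.*, 2005) score outputs by a linear function that decomposes over a graph, and train it with a convex upper bound on the prediction cost. The basic guarantee for their online versions compares the cumulative cost of the predictions with the max-margin loss of a fixed parameter. The difference is called the *surrogate regret*.

On separable data, the structured perceptron keeps this quantity bounded (Collins, 2002). Without separability, Ratliff *et al.* (2006) obtained sublinear growth for the sub-gradient method. Mančev and Todorović (2014) sought to learn more from each example by using several of its structures in one update. They proved that the guarantee is no worse than with a single structure. After tuning, their bound on the regret over $N$ examples has order $\sqrt{N\ln N}$.

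Randomized predictions can remove the dependence on $N$. For the hinge loss with $K$ classes, van der Hoeven (2020) obtained regret proportional to $K$ by exploiting a gap between the surrogate and the expected cost. Van der Hoeven *et al.* (2021) proved a lower bound of the same order for the smooth hinge loss. For sequences of length $T$, however, $K=q^T$. Sakaue *et al.* (2024; 2025) extended the gap technique to structured outputs with smooth Fenchel–Young losses. The first of these papers notes that its approach seems difficult to apply to hinge losses, whose maximizer depends on the true output.

Other work shows that the max-margin loss is generally inconsistent (Nowak *et al.*, 2022; Fei and Luo, 2026), or replaces it by an adversarial loss (Fathony *et al.*, 2018; Nowak-Vila *et al.*, 2020).

In this paper we keep the max-margin loss and its usual update, and use multiple structures in the *prediction*. We consider weighted Hamming costs and features satisfying the normalization (2) below, with constant $R$. We ask for the best coefficient $\rho$ in a regret bound $\rho R^2B^2$ that holds for every $N$ and all parameters of norm at most $B$. The answer depends on the graph as follows.

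| Graphs with at most $T$ vertices | Worst-case $\rho$ | Labels |
|---|---|---|
| paths | $\Theta(q)$ | all $q\ge2$ |
| bounded pathwidth | $\Theta(1)$ | fixed $q\ge2$ |
| all trees, or all graphs of treewidth at most $w$, for fixed $w\ge1$ | $\Omega(\log T/\log\log T)$ and $O(\log T)$ | fixed $q\ge4$ |
| all planar graphs, or all graphs | $\Theta(T)$ | fixed $q\ge4$ |

Thus a whole sequence has the same coefficient, up to a constant, as a single label. This fails on trees, although inference on them is equally easy. The upper bounds for paths and for graphs of bounded width come from a negatively correlated coupling, built from signed flows in the trellis. The lower bound for trees comes from a four-label code whose diameter is nearly as small as its radius.

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds. Section 5 shows how to compute the predictions for sequences, and Section 6 concludes.

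## 2. Problem definition

Let $G=(V,E)$ be a graph with $T\ge1$ vertices and let $\mathcal Y$ be a set of $q\ge2$ labels. A *structure* is an element of $\mathcal Y^V$. Sequence labeling is the case where $G$ is a path. Given weights $c_i>0$ with sum $C$, the cost is

$$L(y,z)=\sum_{i\in V}c_i\,\mathbb 1[y_i\ne z_i].$$

A *score* is a function $v(y)=\sum_{i\in V}v_i(y_i)+\sum_{ij\in E}v_{ij}(y_i,y_j)$. Its *max-margin loss* is

$$h(v,y)=\max_z\,\{L(y,z)+v(z)\}-v(y).\tag{1}$$

An input $x$ determines feature vectors $\mathbf F(x,y)\in\mathbb R^d$, every coordinate of which is a score. For an example $(x^n,y^n)$ we write

$$\Delta\mathbf F_n(z)=\mathbf F(x^n,y^n)-\mathbf F(x^n,z),\qquad \ell_n^{\rm MM}(\mathbf w)=h\big(\mathbf w^{\mathsf T}\mathbf F(x^n,\cdot),y^n\big).$$

Throughout, we assume that

$$\|\mathbf F(x,y)-\mathbf F(x,z)\|^2\le R^2L(y,z)\quad\text{for all }x,y,z.\tag{2}$$

With unit weights, (2) is implied by the usual assumption that feature differences have norm at most $R$. It is the normalization under which the perceptron argument bounds the total cost by $R^2\|\mathbf u\|^2$ when $\mathbf u$ has zero loss. As with the usual assumption, $R$ may grow with $T$ if a feature is active at many positions.

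In round $n$ the learner sees $\mathbf F(x^n,\cdot)$, predicts a possibly random structure $\widehat y_n$, and then sees $y^n$. The *regret coefficient* $\rho(G,q)$ is the infimum of the numbers $\rho$ with the following property. For all weights and all $R,B,d,N$, some learner satisfies

$$\mathbb E\sum_{n=1}^NL(y^n,\widehat y_n)\le\sum_{n=1}^N\ell_n^{\rm MM}(\mathbf u)+\rho R^2B^2$$

for every sequence of examples obeying (2) and every $\mathbf u$ with $\|\mathbf u\|\le B$. No computational restriction is placed on this learner.

## 3. Structured sub-gradient algorithms

**3.1. Prediction with the best structure.** The usual methods predict a maximizer of the current score. Whatever update is used, a deterministic prediction cannot give bounded regret. For the standard example, take one vertex of weight one, labels $0$ and $1$, and $\mathbf F(x^n,y)=Ry\,\mathbf e_n$ with orthonormal $\mathbf e_n$. The labels can be chosen so that a deterministic learner always errs. For $N\ge R^2B^2$, a parameter with coordinates $\pm B/\sqrt N$ has total loss $N-RB\sqrt N$.

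**3.2. Prediction with multiple structures.** We say that $G$ has *gap* $\gamma>0$ if, for all weights and every score $v$, there is a distribution $\pi_v$ on structures such that

$$(1+\gamma)\,\mathbb E_{z\sim\pi_v}L(y,z)\le h(v,y)\quad\text{for all }y.\tag{3}$$

Algorithm 1 combines such a distribution with the ordinary sub-gradient step. It needs neither $N$ nor $B$.

> **Algorithm 1.** Sub-gradient method with randomized prediction.
>
> Set $\mathbf w_1:=\mathbf 0$ and $\eta:=2\gamma/R^2$. For $n=1,2,\dots$:
>
> 1. Put $v_n:=\mathbf w_n^{\mathsf T}\mathbf F(x^n,\cdot)$ and predict $\widehat y_n\sim\pi_{v_n}$.
> 2. Receive $y^n$ and find $\widetilde y_n\in\arg\max_z\{L(y^n,z)+v_n(z)\}$.
> 3. Put $\mathbf w_{n+1}:=\mathbf w_n+\eta\,\Delta\mathbf F_n(\widetilde y_n)$.

## 4. Theoretical analysis

**4.1. From the gap to the cumulative cost.** The first lemma is a version of the surrogate gap argument of van der Hoeven (2020).

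**Lemma 1.** *If $G$ has gap $\gamma$ and (2) holds, then for all $N$ and $\mathbf u$, Algorithm 1 satisfies*

$$\mathbb E\sum_{n=1}^NL(y^n,\widehat y_n)\le\sum_{n=1}^N\ell_n^{\rm MM}(\mathbf u)+\frac{1+\gamma}{4\gamma}R^2\|\mathbf u\|^2.$$

*The graph and the weights may change between rounds, provided every graph has gap $\gamma$.*

*Proof.* Put $\Delta=\Delta\mathbf F_n(\widetilde y_n)$, $L_n=L(y^n,\widetilde y_n)$ and $\mathbf u'=(1+\gamma)\mathbf u$. We have

$$\mathbf w_n^{\mathsf T}\Delta=L_n-\ell_n^{\rm MM}(\mathbf w_n),\qquad \mathbf u^{\mathsf T}\Delta\ge L_n-\ell_n^{\rm MM}(\mathbf u),\qquad \eta\|\Delta\|^2\le2\gamma L_n.$$

Hence

$$\begin{aligned}\|\mathbf w_n-\mathbf u'\|^2-\|\mathbf w_{n+1}-\mathbf u'\|^2&=2\eta(\mathbf u'-\mathbf w_n)^{\mathsf T}\Delta-\eta^2\|\Delta\|^2\\&\ge2\eta\big(\ell_n^{\rm MM}(\mathbf w_n)-(1+\gamma)\ell_n^{\rm MM}(\mathbf u)\big).\end{aligned}$$

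Sum over $n$, divide by $2\eta(1+\gamma)$, and apply (3). ∎

**4.2. Couplings.** Let $Y$ be a random structure with an arbitrary distribution. Denote the law of $Y_i$ by $p_i$, and put

$$r_i=1-\max_ap_i(a),\qquad g_i=1-\|p_i\|^2=\mathbb E\,[1-p_i(Y_i)].$$

Then $\min_z\mathbb E L(Y,z)=\sum_ic_ir_i$. Since $\|p_i\|^2$ is at most both $1-r_i$ and $(1-r_i)^2+r_i^2$,

$$g_i\ge r_i\ \text{ always},\qquad g_i\ge\tfrac65r_i\ \text{ if }r_i\le\tfrac25.\tag{4}$$

For unrestricted scores, the connection between the max-margin risk and couplings appears in the work of Nowak *et al.* (2022). We use it in the following form.

**Lemma 2.** *Suppose that every $Y$ can be coupled with a random structure $Z$ so that $\mathbb Ev(Z)=\mathbb Ev(Y)$ for all scores $v$, and $\Pr(Z_i\ne Y_i)\ge(1+\gamma)r_i$ for all $i$. Then $G$ has gap $\gamma$.*

*Proof.* Substituting $Z$ in (1) gives $\mathbb Eh(v,Y)\ge\mathbb EL(Y,Z)\ge(1+\gamma)\min_z\mathbb EL(Y,z)$. The minimax theorem for the finite matrix $(1+\gamma)L(y,z)-h(v,y)$ now gives (3). ∎

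An independent copy of $Y$ disagrees with it at $i$ with probability $g_i$, and this equals $r_i$ when $p_i$ is uniform. We therefore need negative correlation at all such vertices at once. The marginals on edges must be preserved exactly, and $Y$ need not be Markov.

A *representation* of $G$ is a tree $\mathcal T$ with a set $V_b\subseteq V$ at each node $b$, subject to two conditions. The nodes containing any given vertex form a nonempty subtree. Every edge of $G$ lies in one set $V_b$ or in the union of two adjacent ones. A *state* of $b$ is a labeling of $V_b$, and $y_b$ is the state induced by $y$. We write $Q\ge2$ for an upper bound on the number of states of a node. If $G$ is a tree, it represents itself with $V_b=\{b\}$ and $Q=q$.

A *table* $\delta$ consists of real vectors $\delta_b$, indexed by states and summing to one, and real matrices $\delta_{bb'}$ for adjacent nodes, with row sums $\delta_b$ and column sums $\delta_{b'}$. Entries may be negative. Inequalities between tables are entrywise. For each vertex $i$, fix a node $b(i)$ containing it, and let $\delta_{(i)}\in\mathbb R^{\mathcal Y}$ be the marginal of $\delta_{b(i)}$ at $i$. We write $e(a)$ for the unit vector of a label or state $a$.

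The marginals of $Y$ form a table $\mu$, and $\mathbb Ev(Y)$ is linear in $\mu$. Conversely, a nonnegative table that vanishes wherever $\mu$ does is the table of a random structure. To see this, generate states along $\mathcal T$ by the Markov chain that the table defines. Adjacent states agree on their common vertices, so the states define a structure.

The next lemma obtains negative correlation by subtracting a table that follows $Y$.

**Lemma 3.** *Let $0<\theta\le1/10$. Suppose that for every $Y$ there are tables $\delta^y$, for $y$ in its support, such that $|\delta^y|\le\mu/\theta$ and*

$$K_i:=\mathbb E\big\langle\delta^Y_{(i)},\,e(Y_i)-p_i\big\rangle\ge\max\Big\{g_i-\frac15,\ -\frac{g_i}{10\theta}\Big\}\quad\text{for all }i.\tag{5}$$

*Then $G$ has gap $\theta/4$.*

*Proof.* Put $\nu^y=\mu-\frac\theta2(\delta^y-\mathbb E\delta^Y)$. This is a table with $0\le\nu^y\le2\mu$, and $\mathbb E\nu^Y=\mu$. Given $Y=y$, draw $Z$ with table $\nu^y$. Then $\mathbb Ev(Z)=\mathbb Ev(Y)$ for every score, and

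$$\Pr(Z_i\ne Y_i)=g_i+\tfrac\theta2K_i.$$

If $r_i>2/5$, then $K_i\ge r_i-1/5\ge r_i/2$, so this probability is at least $(1+\theta/4)r_i$. If $r_i\le2/5$, it is at least $\frac{19}{20}g_i\ge\frac{57}{50}r_i$ by (4), which also suffices. Apply Lemma 2. ∎

**4.3. Cuts and signed flows.** Consider a path of $\mathcal T$, with nodes numbered $1,2,\dots$. Its *trellis* has the states of node $t$ as layer $t$, and an arc from every state to every state of the next layer. The table $\mu$ gives each state and arc a *mass*. The *window* $[s,t]$ is the subgraph induced by layers $s,\dots,t$. Fix $\theta>0$, and call a state *heavy* if its mass is at least $2\theta$.

The following lemma is where the length disappears: one small set of arcs serves all the windows that end at $t$. Counting splits is familiar from cut sparsification (Benczúr and Karger, 1996), and the trimming step resembles that of Saranurak and Wang (2019).

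**Lemma 4.** *For each $t$ there is a set $A_t$ of arcs of $[1,t]$, of total mass at most $2(Q-1)\theta$, with the following property. Let $s<t$, and suppose that a directed path from a heavy state $\alpha$ of layer $s$ to a state $\omega$ of layer $t$ avoids $A_t$. Then every cut separating $\alpha$ from $\omega$ in the undirected window $[s,t]$ has mass at least $\theta$.*

*Proof.* We go through stages $s=1,\dots,t-1$. We maintain disjoint sets of states of $[s,t]$, called *cells*. Each cell meets layer $t$, and together they cover that layer. Initially the whole of $[1,t]$ is one cell and $A_t=\emptyset$.

At stage $s$, look for a cell $D$ and a subset $S\subset D$ such that the arcs between $S$ and $D\setminus S$, in both directions, have total mass less than $\theta$, and one of the following operations applies.

- *Split:* both $S$ and $D\setminus S$ meet layer $t$. Replace $D$ by these two cells.
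- *Trim:* $S$ misses layer $t$ and contains a heavy state of layer $s$. Replace $D$ by $D\setminus S$.

In either case add the arcs between $S$ and $D\setminus S$ to $A_t$. Repeat until no operation is possible. Then delete layer $s$ from all cells and begin the next stage.

Let $\Phi$ be the mass of the arcs of the current window whose tail lies in a cell and whose head lies outside that cell. Initially $\Phi=0$. Deleting a layer cannot increase $\Phi$, and a split increases it by less than $\theta$.

Consider a trim. Let $m_+$ be the mass of the arcs from $S$ to $D\setminus S$, and $m_-$ the mass in the reverse direction. The set $S$ misses layer $t$ and contains a heavy state of layer $s$. By flow conservation, the arcs leaving $S$ have mass at least $2\theta$. Those that also leave $D$ have mass at least $2\theta-m_+$, and they cease to count in $\Phi$. The newly counted arcs have mass $m_-$. Thus $\Phi$ changes by at most $m_++m_--2\theta<-\theta$.

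Since $\Phi\ge0$, there are no more trims than splits. There are at most $Q-1$ splits, because each cell meets layer $t$. Hence $A_t$ has mass at most $2(Q-1)\theta$.

Now take a path as in the statement. No operation cuts any of its arcs, and $\omega$ is never trimmed. At the end of stage $s$ the path therefore lies in one cell $D$. Suppose a set $X$ of states of $[s,t]$ contains $\alpha$, omits $\omega$, and has boundary mass less than $\theta$. Then $S=X\cap D$ permits a split if it meets layer $t$, and a trim otherwise. This contradicts the end of the stage. ∎

Say that $\mathcal T$ has *order* $H$ if it can be rooted and partitioned into descending paths so that every path from the root meets at most $H$ of them. A path has order one.

**Lemma 5.** *Let $\mathcal T$ have order $H$. For every structure $y$ one can define a table $\delta^y$ and a set of good nodes so that:*

1. *$|\delta^y|\le\mu/\theta$, and $\delta_b^y=e(y_b)$ at every good node;*
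2. *each node fails to be good for $Y$ with probability at most $4QH\theta$;*
3. *$\|\delta_b^y\|_1\le Q$ at every node, and $\|\delta_b^y\|_\infty\le1$ if $H=1$.*

*Proof.* We shall extend a vector $\delta_b$ with $|\delta_b|\le\mu_b/\theta$ to a neighbor $b'$ by the *Markov rule*

$$\delta_{bb'}(a,a')=\delta_b(a)\,\mu_{bb'}(a,a')/\mu_b(a),$$

where $0/0=0$ and $\delta_{b'}$ is the vector of column sums. This rule preserves the bound $|\delta|\le\mu/\theta$ and nonnegativity, and it does not increase the $\ell_1$ norm.

First let $\mathcal T$ be a path. Define

$$\beta_t(y)=\mathbb 1[y_t\text{ is not heavy}]+\#\{\text{arcs of }A_t\text{ used by }y\},\tag{6}$$

and call $t$ good if $\beta_t(y)=0$. By Lemma 4,

$$\mathbb E\beta_t(Y)\le2Q\theta+2(Q-1)\theta\le4Q\theta.\tag{7}$$

At good layers put $\delta_t^y=e(y_t)$.

Let $s<t$ be consecutive good layers. By Lemma 4 and the max-flow min-cut theorem, the undirected window $[s,t]$ with capacities $\mu/\theta$ carries a unit flow from $y_s$ to $y_t$. After cycles are canceled, this flow is a convex combination of simple paths. Define $\delta^y$ on each arc as the flow through it, with a negative sign if it runs against the arc.

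At a state of an interior layer, the signed sums over the arcs on its left and on its right are equal. Their common value defines $\delta^y$ at that state. Each simple path contributes $0$ or $\pm1$ to this value, so it lies in $[-1,1]$. At the two end layers the signed sums are $e(y_s)$ and $e(y_t)$. Hence the windows fit together, and every layer sums to one. The bound $|\delta^y|\le\mu/\theta$ on states follows from the bound on arcs.

Before the first good layer and after the last, extend by the Markov rule. If no layer is good, put $\delta^y=\mu$. This proves the lemma for $H=1$.

In general, treat the descending paths from the root downwards, starting with the construction above on the top path. Let $P$ be a later path and $b$ the parent of its first node.

- If $b$ is good, apply the construction to $b$ followed by $P$. Its first layer is good, because $y_b$ is heavy and $A_1=\emptyset$. The two definitions of $\delta_b^y$ therefore agree.
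- If $b$ is not good, extend along $P$ by the Markov rule and declare no node of $P$ good.

Properties 1 and 3 are preserved. A node fails to be good only if one of at most $H$ fixed quantities of the form (6) is positive. Property 2 follows from (7). ∎

**4.4. Upper bounds.**

**Theorem 1.** *Let $G$ have $T$ vertices and let $q\ge2$.*

1. *If $G$ is a path, it has gap $1/(240q)$, and $\rho(G,q)\le61q$.*
2. *If $G$ has pathwidth $w$, then $\rho(G,q)\le31q^{2w+2}$.*
3. *If $G$ has treewidth $w$, then $\rho(G,q)\le31q^{2w+2}(1+\log_2T)$.*
4. *Always $\rho(G,q)\le2qT$.*

*Proof.* Take a representation of order $H$ and the tables of Lemma 5. The vector $e(y_i)-p_i$ has $\ell_\infty$ norm $1-p_i(y_i)$, and its $\ell_1$ norm is twice as large. Hence

$$\big\langle\delta^y_{(i)},e(y_i)-p_i\big\rangle\ \begin{cases}=1-p_i(y_i)&\text{if }b(i)\text{ is good},\\ \ge-\Lambda\,(1-p_i(y_i))&\text{always},\end{cases}\tag{8}$$

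where $\Lambda=Q$ in general and $\Lambda=2$ when a path represents itself. It follows that

$$K_i\ge\max\{g_i-4(\Lambda+1)QH\theta,\ -\Lambda g_i\}.$$

For $\theta=1/(20(\Lambda+1)QH)$ this implies (5). Lemmas 3 and 1 give

$$\gamma=\frac1{80(\Lambda+1)QH},\qquad\rho(G,q)\le20(\Lambda+1)QH+\tfrac14.$$

Part 1 is the case $\Lambda=2$, $Q=q$, $H=1$. For $\Lambda=Q$, the last bound is at most $31Q^2H$. A path decomposition of width $w$ is a representation with $Q=q^{w+1}$ and $H=1$, which proves Part 2. For Part 3, take a tree decomposition of width $w$ with at most $T$ nodes. Continue each descending path into a child with the largest subtree (Sleator and Tarjan, 1983). Leaving a path at least halves the subtree, so $H\le1+\log_2T$.

Part 4 is elementary and does not use the graph. Let $p$ be the law of $Y$, and put $\phi(y)=(e(y_i)-p_i)_{i\in V}/\sqrt{2T}$. Then $\|\phi(y)\|\le1$ and $\mathbb E\phi(Y)=0$. Therefore

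$$p(y)p(z)\big(1-\langle\phi(y),\phi(z)\rangle\big)$$

is a joint law with both marginals equal to $p$. Under this law,

$$\Pr(Z_i\ne Y_i)=g_i+\sum_a\big\|\mathbb E\,\mathbb 1[Y_i=a]\phi(Y)\big\|^2\ge g_i+\sum_a\frac{p_i(a)^2(1-p_i(a))^2}{2T}\ge g_i+\frac{g_i^2}{2qT}.$$

By (4) this is at least $(1+1/(5qT))r_i$. Apply Lemmas 2 and 1. ∎

**Corollary 1.** *For sequences of arbitrary and varying lengths satisfying (2), Algorithm 1 with $\gamma=1/(240q)$ satisfies, for all $N$ and $\mathbf u$,*

$$\mathbb E\sum_{n=1}^NL(y^n,\widehat y_n)\le\sum_{n=1}^N\ell_n^{\rm MM}(\mathbf u)+61qR^2\|\mathbf u\|^2.\tag{9}$$

*If the examples are i.i.d., the randomized predictor of a uniformly chosen round has expected cost at most $\inf_{\mathbf u}\{\mathbb E\ell_1^{\rm MM}(\mathbf u)+61qR^2\|\mathbf u\|^2/N\}$ on a new example.*

*Proof.* The first claim follows from Lemma 1 and Theorem 1. For the second, take expectations in (9), divide by $N$, and use the independence of $\mathbf w_n$ and the $n$-th example. ∎

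**4.5. Lower bounds.** A *code* on $G$ is a set of structures defined by constraints, each involving one vertex or the two ends of one edge. For $0<\varepsilon\le1$, call $G$ *$\varepsilon$-hard* if there are nonnegative weights with sum $C>0$, a code $\mathcal K$, and a random $Y\in\mathcal K$ such that

$$r:=\sum_ic_ir_i\ge C/4,\qquad L(y,z)\le(1+\varepsilon)r\quad\text{for all }y,z\in\mathcal K.\tag{10}$$

**Lemma 6.** *If $G$ has an $\varepsilon$-hard minor, then $\rho(G,q)\ge1/(200\varepsilon)$.*

*Proof.* Each vertex of the minor corresponds to a connected set in $G$. Force the labels in that set to be equal, and put the vertex's weight on one member. Transfer the constraints of the minor, and fix the labels of unused vertices. This shows that $G$ is $\varepsilon$-hard. Replace zero weights by small positive ones, so that $r\ge C/5$ and all distances in $\mathcal K$ are at most $(1+2\varepsilon)r$.

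Let $\psi(z)$ be the number of constraints violated by $z$, and put $\phi(z)=\frac12(\sqrt{c_i}\,e(z_i))_{i\in V}$. Then

$$\|\phi(y)-\phi(z)\|^2=\tfrac12L(y,z),\qquad\langle\phi(y),\phi(z)\rangle=\tfrac14(C-L(y,z)).$$

Choose $a>0$ so that $a^2(\psi(y)-\psi(z))^2\le L(y,z)/2$ for all $y,z$. Let the feature vector have one common coordinate and $N$ blocks. In $\mathbf F(x^n,z)$ the common coordinate is $a\psi(z)$, block $n$ is $\phi(z)$, and the other blocks are zero. Condition (2) holds with $R=1$.

Draw $y^1,\dots,y^N$ as independent copies of $Y$. The inputs reveal nothing about them, so every learner has expected cost at least $Nr$. Put $\lambda=3\varepsilon/(1+2\varepsilon)\le1$ and

$$\mathbf u=\big(-C/a,\ 4\lambda\phi(y^1),\dots,4\lambda\phi(y^N)\big).$$

Then

$$\ell_n^{\rm MM}(\mathbf u)=\max_z\{(1-\lambda)L(y^n,z)-C\psi(z)\}\le(1-\lambda)(1+2\varepsilon)r=(1-\varepsilon)r.$$

For large $N$ we have $\|\mathbf u\|^2=C^2/a^2+4\lambda^2CN\le B^2:=40\varepsilon^2CN$. Some realization of the labels thus gives expected regret at least $N\varepsilon r\ge B^2/(200\varepsilon)$. ∎

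**Theorem 2.**

1. *Every graph satisfies $\rho(G,q)\ge(q-1)/200$.*
2. *Let $q\ge4$ and $m\ge4$. If $G$ has the complete binary tree of height $m2^{m+2}$ as a minor, then $\rho(G,q)\ge2^m/1400$.*
3. *For $q\ge4$ and $m\ge1$, some planar graph with at most $3\cdot4^m$ vertices has $\rho(G,q)\ge(4^m-1)/200$.*

*Proof.* *Part 1.* Use unit weights, no constraints and uniform $Y$. Then $r=(1-1/q)C$, and (10) holds with $\varepsilon=1/(q-1)$.

*Part 2.* Use the labels $0,1,0^*,1^*$. For $\sigma\in\{0,1\}$ and $j\ge1$, a *$(\sigma,j)$-gadget* has an input vertex with an unstarred label. The only child of the input is the root of a complete binary tree of height $j$, whose $2^j$ leaves are the outputs.

If the input is $1-\sigma$, its child must be $1-\sigma$. If the input is $\sigma$, its child must be one of the starred labels. Within the binary tree, the edge to child number $k\in\{0,1\}$ imposes these rules:

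- an unstarred label is copied;
- the label $(1-k)^*$ becomes $\sigma$;
- the label $k^*$ becomes $1-\sigma$ if the child is an output, and either starred label otherwise.

Consequently, input $1-\sigma$ makes every output $1-\sigma$. Input $\sigma$ makes exactly one output $1-\sigma$ and the others $\sigma$, and any output can be the exceptional one.

Start from a root whose label is fixed to $0$. A *round* attaches a copy of one gadget to every current leaf, using that leaf as its input. For $j=1,\dots,m$, *stage $j$* consists of $2^{j+1}$ rounds of $(\sigma,j)$-gadgets, with $\sigma=0,1,0,1,\dots$. Every vertex of the resulting tree has at most two children, and the height is

$$\sum_{j=1}^m(j+1)2^{j+1}=m2^{m+2}.$$

Fix two codewords $y,z$, and put $\tau=2^{-j}$ during stage $j$. Let $a_\sigma$ be the fraction of current leaves labeled $\sigma$. A round of type $\sigma$ replaces $a_\sigma$ by $(1-\tau)a_\sigma$, so these fractions are the same for all codewords. Over a round of type $0$ followed by one of type $1$, the bias $b=a_0-\frac12$ becomes

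$$b'=(1-\tau)^2b+\tau^2/2.\tag{11}$$

Let $X$ be minus the covariance of the labels of $y$ and $z$ at a uniformly random current leaf. For either $\sigma$, the fraction of leaves where both labels are $\sigma$ equals $a_\sigma^2-X$. Below such a leaf, a round of type $\sigma$ has at most two exceptional outputs, one for each codeword. Therefore

$$X'\le(1-\tau)^2a_\sigma^2-(1-2\tau)(a_\sigma^2-X)\le(1-2\tau)X+\tau^2.\tag{12}$$

We claim that $0\le b\le\tau$ and $X\le\tau$ at the end of stage $j$. At its beginning, $0\le b\le2\tau$ and $X\le2\tau$. This holds by induction, or because $b=\frac12$ and $X=0$ when $j=1$. The stage has $2/\tau$ rounds, so (11) and (12) give, at its end,

$$0\le b\le2e^{-2}\tau+\tau/3\le\tau,\qquad X\le2e^{-4}\tau+\tau/2\le\tau.$$

Now put $\tau=2^{-m}\le1/16$. Give weight one to each final leaf and zero to the other vertices. Any two codewords satisfy

$$L(y,z)=2(a_0a_1+X)C\le(\tfrac12+2\tau)C.$$

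Let $Y$ choose all exceptional outputs uniformly and independently. Every final leaf then equals $0$ with probability $a_0$, so $r\ge(\frac12-\tau)C$. Since $(1+4\tau)/(1-2\tau)\le1+7\tau$, the tree is $7\tau$-hard. Apply Lemma 6.

*Part 3.* We embed the Hadamard code in a grid, using pairs of bits as labels. Let $M=2^m$. Take an $(m+M)\times(m+M)$ grid and delete its upper left $m\times m$ corner. Index the last $M$ columns by $a\in\mathbb F_2^m$ and the last $M$ rows by $b\in\mathbb F_2^m$.

A codeword is determined by $\xi,\xi'\in\mathbb F_2^m$. In the top strip, the vertex in row $i\le m$ and column $a$ has label $(\xi_i,\sum_{l\le i}a_l\xi_l)$. The left strip is labeled in the same way, using $\xi'$ and $b$. The vertex in row $b$ and column $a$ has label $(a\cdot\xi,\ b\cdot\xi')$. Attach to it a pendant output with label $(a\cdot\xi+b\cdot\xi',\ 0)$.

These structures are defined by vertex and edge constraints, which initialize a partial sum, copy a bit, or add a bit. The graph is planar and has $2M^2+2mM\le3M^2$ vertices.

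Give weight one to the outputs with $(a,b)\ne(0,0)$ and zero to all other vertices. For a uniform codeword, $r=C/2=(M^2-1)/2$. Distinct codewords differ at exactly $M^2/2$ outputs. Thus (10) holds with $\varepsilon=1/(M^2-1)$. ∎

The unboundedness on trees does not require unequal weights. Attach sufficiently many pendant vertices to each final leaf in Part 2, each constrained to copy its label. With unit weights, the original vertices then carry an arbitrarily small fraction of the total weight, and the proof of Lemma 6 applies.

**4.6. Dependence on the graph.** We use two results on graph minors.

**Lemma 7** (Robertson and Seymour, 1983; 1986). *Graphs that exclude a fixed forest as a minor have bounded pathwidth. Graphs that exclude a fixed planar graph as a minor have bounded treewidth.*

**Theorem 3.** *Fix $q\ge4$ and a nonempty class $\mathcal G$ of graphs. Then $\sup_{G\in\mathcal G}\rho(G,q)<\infty$ if and only if $\mathcal G$ has bounded pathwidth.*

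*Suppose also that $\mathcal G$ is closed under minors, and let $\rho_{\mathcal G}(T)$ be the largest coefficient of a member with at most $T$ vertices. With constants depending on $q$ and $\mathcal G$:*

1. *if $\mathcal G$ omits a forest, then $\rho_{\mathcal G}(T)=\Theta(1)$;*
2. *if it contains all forests but omits a planar graph, then $\rho_{\mathcal G}(T)$ is $\Omega(\log T/\log\log T)$ and $O(\log T)$;*
3. *if it contains all planar graphs, then $\rho_{\mathcal G}(T)=\Theta(T)$.*

*Proof.* All upper bounds follow from Theorem 1 and Lemma 7. If the pathwidth is unbounded, Lemma 7 supplies every complete binary tree as a minor of some member, so the coefficients are unbounded by Theorem 2. The three lower bounds are the three parts of that theorem. In the second, take the largest $m$ with $m2^{m+2}+1\le\log_2T$, so that $2^m=\Theta(\log T/\log\log T)$. In the third, take the largest $m$ with $3\cdot4^m\le T$. ∎

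Some restriction on the number of labels is necessary.

**Proposition 1.** *Every forest satisfies $\rho(G,2)\le41$.*

*Proof.* Add edges to make $G$ a rooted tree, representing itself. Take independent copies $Y^1,\dots,Y^{40}$ of $Y$. For each $j$ define a structure $X^j$ from the root downwards. At the root, it takes the label of another copy, matching $Y^j$ if possible. Along each edge, it follows a copy $k\ne j$ that agrees with it at the parent, again matching $Y^j$ at the child if possible. Such a copy $k$ always exists, by induction. Call $j$ *lost* at $i$ if $X_i^j\ne Y_i^j$.

Suppose that $j$ and $k$ are both lost at $i$ and $Y_i^j=Y_i^k$. This situation is impossible at the root. Let $i'$ be the nearest ancestor of $i$ at which it fails. Then $X_{i'}^j\ne Y_{i'}^k$, since otherwise $X^j$ could have followed $Y^k$ towards $i$. Likewise $X_{i'}^k\ne Y_{i'}^j$. If $Y_{i'}^j=Y_{i'}^k$, both copies would be lost at $i'$, contrary to its choice. So their labels differ there. As there are only two labels, neither copy is lost at $i'$.

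Thus $j$ and $k$ have the same nearest ancestor at which they are not lost, and they have different labels there. This cannot hold for all pairs among three copies. Hence at most four copies are lost at $i$, and by symmetry copy $1$ is lost with probability at most $1/10$.

Let $\delta^y$ be the table of $X^1$ given $Y^1=y$. Every state and arc used by $X^1$ is used by another copy, so $0\le\delta^y\le39\mu$. The quantity $\langle e(X_i^1),e(Y_i^1)-p_i\rangle$ equals $\pm(1-p_i(Y_i^1))$, with the minus sign when copy $1$ is lost. Hence $K_i\ge\max\{g_i-1/5,-g_i\}$. Lemma 3 with $\theta=1/40$ gives gap $1/160$, and Lemma 1 completes the proof. ∎

## 5. Implementation issues

On a sequence, the update in Algorithm 1 takes one Viterbi computation. The prediction is harder, since (3) has $q^T$ constraints and each contains a maximization. We handle it by replacing $h(v,\cdot)$ with lower bounds that are themselves scores.

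In this section $G$ is a path representing itself, $\theta=1/(60q)$, $\gamma=\theta/4$ and $\operatorname{osc}v=\max v-\min v$. We count arithmetic operations, comparisons and exponentials on real numbers. We write $v(\mu)$ for the expectation of $v$ under a table $\mu$. When tables are arguments of $L$, the expectation is over independent structures with those tables.

**Lemma 8.** *Given $v$ and the table $\mu$ of a random sequence $Y$, one can compute, in a number of operations polynomial in $T$ and $q$, a score $\underline h$ and a sequence $z$ such that*

$$\underline h(y)\le h(v,y)\ \text{ for all }y,\qquad\mathbb E\,\underline h(Y)\ge(1+\gamma)\,\mathbb EL(Y,z).$$

*Moreover, $(1+\gamma)L(\cdot,z)-\underline h$ has oscillation at most $W:=\operatorname{osc}v+(T+3)C$.*

*Proof.* Let $z^*$ maximize $v+L(\mu,\cdot)$, with maximum $\Psi$. The slacks in the Viterbi recursion express

$$s=\Psi-v-L(\mu,\cdot)$$

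as a sum of nonnegative vertex and edge terms, all vanishing on $z^*$. Let $\chi$ be the table of $z^*$. With $\delta^y$ from Lemma 5, put

$$\nu=\tfrac12(\mu-\theta\delta^y)+\tfrac{1+\theta}2\chi.$$

This is a nonnegative table, and hence the table of a Markov chain. Its first summand lies between $0$ and $\mu$, so $s(\nu)\le s(\mu)$. Equivalently,

$$v(\nu)\ge v(\mu)+L(\mu,\mu)-L(\mu,\nu).$$

Since $h(v,y)\ge L(y,\nu)+v(\nu)-v(y)$, we obtain

$$h(v,y)\ge v(\mu)-v(y)+\sum_tc_t\big(g_t-\langle\nu_t,e(y_t)-p_t\rangle\big).\tag{13}$$

Write $\nu_t=\xi_t-\frac\theta2\delta_t^y$, where $\xi_t=\frac12p_t+\frac{1+\theta}2e(z_t^*)$ does not depend on $y$. By (8), $\langle\delta_t^y,e(y_t)-p_t\rangle$ is at least

$$\kappa_t(y)=\begin{cases}1-p_t(y_t)-3\beta_t(y)&\text{if }r_t>2/5,\\-2(1-p_t(y_t))&\text{if }r_t\le2/5.\end{cases}$$

By (6), $\kappa_t$ is a score. By (13), the score

$$\underline h(y)=v(\mu)-v(y)+\sum_tc_t\Big(g_t-\langle\xi_t,e(y_t)-p_t\rangle+\tfrac\theta2\kappa_t(y)\Big)$$

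is therefore at most $h(v,y)$.

Its expectation is $\sum_tc_t(g_t+\frac\theta2\mathbb E\kappa_t(Y))$. In the first case above, (7) gives $\mathbb E\kappa_t(Y)\ge g_t-1/5$. In the second, $\mathbb E\kappa_t(Y)=-2g_t$. The two estimates in the proof of Lemma 3 give $\mathbb E\,\underline h(Y)\ge(1+\gamma)\sum_tc_tr_t$. Take $z_t\in\arg\max_ap_t(a)$.

As $0\le\beta_t\le T$, the oscillation in the statement is at most

$$\operatorname{osc}v+C\big[(1+\gamma)+(1+\tfrac\theta2)+\tfrac\theta2(3T+1)\big]\le W.$$

Computing $\underline h$ requires $z^*$ and the sets $A_t$, but none of the flows $\delta^y$. Within a cell, a possible split is found by minimum cuts between pairs of states of layer $t$. A possible trim is found by minimum cuts between a heavy state of layer $s$ and the cell's states in layer $t$. There are at most $2(q-1)$ operations and $T$ stages for each $t$, so polynomially many minimum cuts suffice. ∎

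We now solve the prediction game by multiplicative weights (Freund and Schapire, 1999), maintained over paths as in the work of Takimoto and Warmuth (2003).

> **Algorithm 2.** Prediction for a sequence, with accuracy $\epsilon>0$.
>
> Set $\zeta:=4\epsilon/W^2$ and $J:=\lceil W^2T\ln q/(2\epsilon^2)\rceil$. For $j=1,\dots,J$:
>
> 1. By the forward–backward recursion, compute the table of the distribution proportional to $\exp(\zeta\sum_{l<j}f_l(y))$.
> 2. Apply Lemma 8 to obtain $\underline h_j$ and $z^j$.
> 3. Put $f_j:=(1+\gamma)L(\cdot,z^j)-\underline h_j$.
>
> Predict a uniformly random member of the list $z^1,\dots,z^J$.

**Theorem 4.** *Algorithm 2 satisfies (3) up to an additive $\epsilon$, using a number of operations polynomial in $T$, $q$ and $W/\epsilon$. Consequently, for sequences satisfying (2) with length at most $T$ and total weight at most $C$, the bound (9) is attained up to an additive $\epsilon$ for all $N$, with a cost in round $n$ polynomial in $n$, $T$, $q$ and $C/\epsilon$.*

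*Proof.* Let $Z_j=\sum_y\exp(\zeta\sum_{l<j}f_l(y))$. Under the distribution of iteration $j$, the score $f_j$ has nonpositive mean and oscillation at most $W$. Hoeffding's lemma gives $\ln(Z_{j+1}/Z_j)\le\zeta^2W^2/8$. Since $Z_1=q^T$, every $y$ satisfies

$$\frac1J\sum_{j=1}^Jf_j(y)\le\frac{T\ln q}{\zeta J}+\frac{\zeta W^2}8\le\epsilon.$$

Together with $\underline h_j\le h(v,\cdot)$, this proves the first claim.

In Algorithm 1, condition (2) gives $\|\mathbf w_n\|\le\eta nR\sqrt C$, and hence $\operatorname{osc}v_n\le2\gamma nC$. Use accuracy $\epsilon/(2n^2)$ in round $n$. The errors added in the proof of Lemma 1 then sum to less than $\epsilon$. ∎

## 6. Conclusion

For weighted Hamming costs and the normalization (2), predicting from a suitable list of structures gives bounded surrogate regret in sequence labeling. The optimal coefficient is $\Theta(q)$ at every length. For fixed $q\ge4$, a coefficient independent of the size of the output exists exactly on the graph classes of bounded pathwidth.

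We have not classified graph classes for two or three labels, and a factor $\log\log T$ separates the bounds for trees. The polynomial-time prediction is given only for paths. It is much more expensive than Viterbi decoding and has not been tested experimentally. It would be useful to obtain the same guarantee from a few decoding passes.
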